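# A SHORT PROOF AND A CORRECTION OF THE POOL SIZE RULE FOR THE SAMPLING/IMPORTANCE RESAMPLING ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract:** The sampling/importance resampling algorithm selects $m$ values from a weighted pool of $M$ variates, and may select a value several times. Li (2007) gave a rule for $M$ intended to control these repetitions, as $m\to\infty$, when the resampling is tight and the importance weight has a finite $c$-th moment, $1\le c\le 2$. We revisit the rule using a union bound and Chebyshev's inequality. We show that (a) the rule has a proof of a few lines, in its published form, whenever the weight has finite variance, (b) an equally short proof covers every $c$ once the mean in the rule is replaced by a truncated mean, and (c) some change is unavoidable, because for each $c<2$ the published rule fails for a suitable weight distribution and tight algorithm. We also prove the published rule for weights with a tail of dominated variation, and recover Li's results on the order of $M$.

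*Key words and phrases:* Chebyshev's inequality, counterexample, importance weight, pool size, tight resampling algorithm, truncation.

## 1. Introduction

A distribution that is hard to sample can often be approximated by reweighting draws from an easier one. The sampling/importance resampling (SIR) algorithm of Rubin (1987, 1988) turns $M$ such draws into an unweighted sample of size $m$. A draw with a large weight may enter this sample many times, so one wants to know how large $M$ must be to keep repetitions rare.

The answer depends on the share of the total weight held by the largest weight. McAllister and Ianelli (1997) placed a fixed bound on this share, and Chatterjee and Diaconis (2018) studied it as a diagnostic for importance sampling. Li (2004) took the largest number of copies in the output as the criterion for choosing $M$. The main theorem of Li (2007, Theorem 1) gives a general selection rule for this criterion when the weight has a finite $c$-th moment, $1\le c\le2$. Its proof conditions on the largest weight, uses a lemma on the growth of quantiles, compares two pool sizes, and applies a normal approximation. We know of no other proof.

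In this paper those four steps are replaced by a union bound and one use of Chebyshev's inequality. For weights with finite variance, and in particular for $c=2$, this proves the theorem exactly as published. **For $c<2$ the published statement cannot be proved in full generality, because it is false.** We give a counterexample and prove two corrected versions that need only the original moment assumption. We also show that the published statement is true for all $c$ under a tail condition that includes the Pareto distributions.

The ingredients are not new. Treating the largest weight and the total weight separately, with the former cut at an extreme quantile, is the idea of Li (2007). Truncation followed by Chebyshev's inequality is the classical route to the weak law of large numbers (Feller (1971, Chapter VII)). Our counterexample relies on large weights too rare to appear in the pool, a feature that Chatterjee and Diaconis (2018, Section 2) used to show a limitation of their diagnostic.

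Section 2 fixes the notation. Section 3 contains the main theorem and the results on the order of $M$. Section 4 deals with infinite variance, and Section 5 concludes. Proofs are collected in the appendix. They use no result of Li (2004, 2007).

## 2. SIR Algorithm

Let $f(x)$ be the target probability density function (pdf), and let $h(x)$ be a pdf whose support contains that of $f(x)$. The importance weight is $\omega(x)\propto f(x)/h(x)$.

**Step 1.** (Sampling Step) Draw the pool $X_1,\ldots,X_M$ independently from $h(x)$. Put $W_i=\omega(X_i)$, $S=\sum_{i=1}^M W_i$ and $e_i=mW_i/S$.

**Step 2.** (Importance Resampling Step) Output $q_i$ copies of $X_i$, where $\sum_i q_i=m$ and $\mathrm E(q_i\mid\text{pool})=e_i$.

The resampling algorithm is *tight* if $\lfloor e_i\rfloor\le q_i\le\lceil e_i\rceil$ for all $i$. A pool with $S=0$ is counted as a failure. We write $W$ for a generic weight, $G$ for its distribution function, $\mu\in(0,\infty)$ for its mean, $\sigma^2\le\infty$ for its variance, and $\xi_p=\min\{w:G(w)\ge p\}$ for its quantiles.

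Systematic resampling (Madow (1949)) is a standard tight algorithm. Half-open intervals of lengths $e_1,\ldots,e_M$ are laid end to end on $[0,m)$. Then $q_i$ is the number of the points $U,U+1,\ldots,U+m-1$ in the $i$-th interval, where $U$ is uniform on $[0,1)$. We call the algorithm *sorted* if the pool is first arranged by weight. Another tight algorithm is the Srinivasan sampling process, whose counts are nonpositively correlated given the pool (Gerber, Chopin and Whiteley (2019)).

## 3. Relation between $M$ and $m$

Fix a positive integer $b$ and $0<\gamma<1$. We seek $M=M(m)$ such that

$$\liminf_{m\to\infty}\Pr(\max_i q_i\le b)\ge1-\gamma. \tag{1}$$

This requires $M\ge m/b$ for large $m$, which we assume throughout. In particular, $M\to\infty$. Write

$$\alpha=-\ln(1-\gamma),\qquad \xi=\xi_{1-\alpha/M},\qquad \Delta=M-\frac{m\xi}{b\mu}.$$

The quantile $\xi$ is nondecreasing in $M$ and is positive for large $M$. Theorem 1 of Li (2007) asserts that (1) holds for every tight algorithm if $\mathrm E(W^c)<\infty$ for a fixed $c\in[1,2]$ and

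$$\lim_{m\to\infty}\frac{\Delta}{\sqrt{M\xi^{2-c}}}=\infty. \tag{2}$$

Our starting point is the following observation. Let $u>0$. If all $W_i\le u$ and $S\ge mu/b$, then all $e_i\le b$, and a tight algorithm gives $q_i\le b$ for all $i$. Hence

$$\Pr(\max_i q_i\le b)\ \ge\ G(u)^M-\Pr\Big(S<\frac{mu}{b}\Big). \tag{3}$$

At $u=\xi$, the first term is at least $(1-\alpha/M)^M$, which tends to $1-\gamma$. Therefore (1) holds as soon as

$$\lim_{m\to\infty}\Pr\Big(S<\frac{m\xi}{b}\Big)=0. \tag{4}$$

This concerns only an unconditioned sum of independent variables, and Chebyshev's inequality settles it in Appendix A.1.

**Theorem 1.** *Suppose that the resampling algorithm is tight and that $\mathrm E(W^c)<\infty$ for a fixed $c\in[1,2]$.*

(a) *If $W$ has finite variance, as it does when $c=2$, then* (2) *implies* (1).

(b) *Let $\mu_M=\mathrm E\{\min(W,\xi)\}$. Whether or not the variance is finite,* (1) *holds if*

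$$\lim_{m\to\infty}\frac{M-\dfrac{m\xi}{b\mu_M}}{\sqrt{M\xi^{2-c}}}=\infty. \tag{5}$$

Condition (5) is (2) with $\mu_M$ in place of $\mu$. Other choices of $u$ in (3) give the remaining theoretical results of Li (2007), with their hypotheses and conclusions unchanged. The proofs are in Appendices A.2 and A.3.

**Corollary 1.** *Let the algorithm be tight and let $\mathrm E(W^c)<\infty$ for some $c>1$. If $M\ge\tau m^{c/(c-1)}$ for a constant $\tau>0$, then $\Pr(\max_iq_i\le1)\to1$.*

**Corollary 2.** *Let the algorithm be tight and let $\mathrm E(e^{tW})<\infty$ for some $t>0$. If $M\ge m\{\ln m+k\ln\ln m\}/(bt\mu)$ for a constant $k>1$, then $\Pr(\max_iq_i\le b)\to1$.*

**Theorem 2.** *For a tight algorithm,* (1) *can be achieved with $M=O(m)$ if and only if $W$ is bounded. For bounded $W$ it is enough that*

$$M\ge\left\{\sqrt{\frac{\xi_1m}{b\mu}+\Big(\frac{\sigma z}{2\mu}\Big)^2}+\frac{\sigma z}{2\mu}\right\}^2, \tag{6}$$

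*where $z$ is the $(1-\gamma)$-quantile of the standard normal distribution.*

## 4. Weights with Infinite Variance

The last displayed inequality in Appendix A.2 of Li (2007) replaces $\mathrm E(W\mid W\le\xi)$ by $\mu$ in a lower bound, although the former is the smaller of the two. When the variance is infinite, the difference can matter. Weights too rare to be seen in the pool may contribute much more than $\sqrt{M\xi^{2-c}}$ to $\mathrm E(S)$. The observed total then falls short of $M\mu$ by more than the margin that (2) provides. The next theorem, proved in Appendix A.4, shows that the conclusion itself can fail.

**Theorem 3.** *Let $1\le c<2$, and let $r(M)\ge0$ be any function of order $o(M^{1/c})$. There are pdfs $f$ and $h$ for which $W$ has a density and a finite $c$-th moment, and for which the following holds. For every $b$ and $\gamma$ there is a nondecreasing $M(m)$ such that*

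$$\lim_{m\to\infty}\frac{\Delta}{r(M)+\sqrt{M\xi^{2-c}}}=\infty\qquad\text{but}\qquad\liminf_{m\to\infty}\Pr(\max_iq_i\le b)=0.$$

*Here the algorithm may be sorted systematic resampling, or any tight algorithm whose counts are pairwise nonpositively correlated given the pool.*

Taking $r=0$ shows that (2) does not imply (1). Thus finite variance in Theorem 1(a) cannot be replaced by a moment of any lower order. If one wishes to keep $\mu$ in the rule, one can enlarge the margin or restrict the tail. Both options are justified in Appendix A.5.

**Theorem 4.** *For a tight algorithm,* (1) *holds under either of the following conditions.*

(a) *$\mathrm E(W^c)<\infty$ for some $1\le c<2$, and $\liminf_{m\to\infty}\Delta/M^{1/c}>0$.*

(b) *There is a constant $C$ with $\Pr(W>x/2)\le C\Pr(W>x)$ for all $x>0$, and $\Delta\ge0$ for large $m$.*

By Theorem 3, the order $M^{1/c}$ in (a) cannot be lowered over the class of weights with a finite $c$-th moment. With $c=1$, part (a) justifies the choice $M\ge km\xi/(b\mu)$, $k>1$, that Li (2007) deduced from (2).

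The tail condition in (b) is known as dominated variation. It holds for all regularly varying tails, and for a Pareto distribution with shape $s$ one can take $C=2^s$. Since (2) forces $\Delta\ge0$ for large $m$, the published theorem is true for these weights and every $c\in[1,2]$. Theorems 1(a) and 4(b) together cover every distribution in the numerical study of Li (2007).

## 5. Conclusion

For tight resampling, inequality (3) reduces the choice of pool size to a bound on the lower tail of the total weight. With finite variance, Chebyshev's inequality then gives Li's rule at once. Without finite variance the rule can fail, and it is repaired by using the truncated mean or a margin of order $M^{1/c}$. The failure requires an irregular tail, and it does not affect Li's conclusions on the order of $M$. We have not characterized all the infinite-variance distributions for which the uncorrected rule is valid.

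## Appendix. Proofs

### A.1. Proof of Theorem 1

It suffices to verify (4).

(a) As $\xi$ is bounded away from zero for large $M$, (2) gives $\Delta/\sqrt M\to\infty$. By Chebyshev's inequality,

$$\Pr\Big(S<\frac{m\xi}b\Big)=\Pr(S-M\mu<-\mu\Delta)\le\frac{M\sigma^2}{\mu^2\Delta^2}\to0.$$

(b) Let $T=\sum_i\min(W_i,\xi)$. Then $T\le S$ and $\mathrm E(T)=M\mu_M$. Since $\min(W,\xi)^2\le\xi^{2-c}W^c$, we have $\mathrm{Var}(T)\le M\xi^{2-c}\mathrm E(W^c)$. By (5), $M\mu_M>m\xi/b$ for large $m$, and Chebyshev's inequality gives

$$\Pr\Big(S<\frac{m\xi}b\Big)\le\Pr\Big(T<\frac{m\xi}b\Big)\le\frac{\mathrm E(W^c)}{\mu_M^2}\cdot\frac{M\xi^{2-c}}{\{M-m\xi/(b\mu_M)\}^2}.$$

The first factor is bounded, because $\mu_M$ is nondecreasing in $M$ and eventually positive. The second tends to zero by (5). This completes the proof.

### A.2. Proofs of Corollaries 1 and 2

As $G(u)^M\ge1-M\Pr(W>u)$, by (3) it is enough to choose $u$ so that $M\Pr(W>u)\to0$ and $\Pr(S<mu/b)\to0$.

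For Corollary 1, take $b=1$ and $u=M\mu/(2m)$. The hypothesis gives $u\ge(\mu/2)\tau^{1-1/c}M^{1/c}$. Hence $u\to\infty$, $Mu^{-c}$ is bounded, and

$$M\Pr(W>u)\le Mu^{-c}\,\mathrm E\{W^c\mathbf 1(W>u)\}\to0.$$

Also $\Pr(S<mu)=\Pr(S<M\mu/2)\to0$ by the weak law of large numbers.

For Corollary 2, take $u=(\ln M)/t$. Then $M\Pr(W>u)\le\mathrm E\{e^{tW}\mathbf 1(W>u)\}\to0$. Put $\lambda=m/(bt\mu)$ and $g(x)=(x-\lambda\ln x)/\sqrt x$. When $g(M)>0$, Chebyshev's inequality gives

$$\Pr(S<mu/b)\le\frac{\sigma^2}{\mu^2g(M)^2}.$$

The function $g$ is increasing on $[e^2,\infty)$, and $M\ge x_m=\lambda(\ln m+k\ln\ln m)$. Since $\ln x_m=\ln m+\ln\ln m+O(1)$, for large $m$ we have

$$g(M)\ge g(x_m)=\frac{\lambda\{(k-1)\ln\ln m+O(1)\}}{\sqrt{x_m}}\to\infty.$$

### A.3. Proof of Theorem 2

[Necessity] Let $W$ be unbounded and $M\le Km$ for a constant $K$. Then

$$\max_ie_i\ge\frac{\max_iW_i}{K\,S/M}.$$

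In probability, the numerator tends to infinity and the denominator tends to $K\mu$. Tightness gives $\max_iq_i\ge\lfloor\max_ie_i\rfloor$, so $\Pr(\max_iq_i\le b)\to0$.

[Sufficiency] Condition (6) says that $\sqrt M$ is at least the positive root of $\mu y^2-\sigma zy-m\xi_1/b$. Hence $m\xi_1/b\le M\mu-\sigma z\sqrt M$. Taking $u=\xi_1$ in (3),

$$\Pr(\max_iq_i\le b)\ge1-\Pr(S<M\mu-\sigma z\sqrt M).$$

The right side equals one if $\sigma=0$. Otherwise it tends to $1-\gamma$ by the central limit theorem. Finally, the bound in (6) is $O(m)$.

### A.4. Proof of Theorem 3

[The distribution] Let $M_0=2$. For $k=1,2,\ldots$, put

$$a_k=M_{k-1}^{1/c},\qquad p_k=2^{-k}/M_{k-1},$$

and choose an integer $M_k>M_{k-1}$ so large that

$$d_k:=2^{-k-1}M_k^{1/c}\ \ge\ k\Big\{r(M_k)+\sqrt{M_ka_k}+\frac1{p_k}\Big\}. \tag{7}$$

This is possible because $r(M)=o(M^{1/c})$ and $1/c>1/2$. Since $1<a_k<M_k$, the definitions and (7) give

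$$d_k=M_kp_{k+1}a_{k+1}\le M_k,\qquad a_k\le\sqrt{M_ka_k}\le d_k/k,\qquad p_kd_k\ge k. \tag{8}$$

In particular, $a_{k+1}=2^{k+1}d_k\ge4a_k$. The intervals $I_k=[a_k,a_k+1/M_k]\subset[a_k,2a_k]$ are therefore disjoint and in increasing order.

Note that $\sum_kp_k\le1/2$. Let $W$ be uniform on $I_k$ with probability $p_k$, and uniform on $(0,1)$ with the remaining probability. Then $\mathrm E(W^c)\le1+\sum_kp_k(2a_k)^c\le5$, and

$$\Pr(W>a_k+1/M_k)=\sum_{j>k}p_j\le2^{-k}/M_k. \tag{9}$$

To realize $W$ as an importance weight, let $h$ be uniform on $(0,1)$, $\omega(x)=\xi_x$ and $f(x)=\xi_x/\mu$.

[The pool size] Define

$$m_k=\lfloor b(M_k\mu-d_k/2)/a_k\rfloor.$$

By (8), $d_k\le M_k\mu$ and $M_k/a_k\ge k^2$, so $m_k\to\infty$. Set $M(m)=M_k$, where $k$ is the first index with $m_k\ge m$. Then $M(m)$ is nondecreasing, and $k\to\infty$ as $m\to\infty$. Moreover, $M(m_k)=M_k$ for the infinitely many $k$ at which $m_k$ exceeds all its predecessors.

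From now on $k$ is large, and we drop it from $M_k,a_k,p_k,d_k$. For $m\le m_k$ we have $m\le bM\mu/a$, so $M\ge m/b$. By (9), $\xi\le a+1/M\le2a$. Hence

$$\Delta\ge M-\frac{ma}{b\mu}-\frac m{b\mu M}\ge\frac d{2\mu}-1,$$

while

$$r(M)+\sqrt{M\xi^{2-c}}\le r(M)+\sqrt{2Ma}\le\frac{\sqrt2\,d}{k}.$$

As $d\to\infty$, the first limit in the theorem follows.

[The failure] Now take $m=m_k$ and $M=M_k$. Let

$$T=\sum_iW_i\mathbf 1(W_i\le a+1/M),\qquad J=\{i:W_i\in I_k\},\qquad N=|J|.$$

The sum $T$ omits the weights in $I_{k+1}$, so (8) gives $\mathrm E(T)\le M\mu-d$. Also $\mathrm{Var}(T)\le2aM\mu\le2\mu d^2/k^2$. The count $N$ is binomial with mean $Mp\ge dp\ge k$. By (9) and Chebyshev's inequality,

$$\Pr(S\ne T)\le2^{-k},\qquad\Pr\Big(T>M\mu-\frac{3d}4\Big)\le\frac{32\mu}{k^2},\qquad\Pr\Big(N<\frac{Mp}2\Big)\le\frac4k.$$

All three bounds tend to zero. Consider a pool for which none of these events occurs. Since $ma/b\ge M\mu-d/2-a$, for $k\ge8$ we have

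$$\frac{ma}b-S\ge\frac d4-a\ge\frac d8.$$

Each $i\in J$ therefore satisfies $e_i-b\ge b(ma/b-S)/S\ge d/(8M\mu)$, and

$$R:=\sum_{i\in J}(e_i-b)\ge\frac{pd}{16\mu}\ge\frac k{16\mu}.$$

Let $Q=\sum_{i\in J}q_i$. Its conditional mean is $Nb+R$, and $\max_iq_i\le b$ requires $Q\le Nb$.

Under sorted systematic resampling, the intervals of the indices in $J$ are adjacent. Thus $Q\ge\lfloor Nb+R\rfloor>Nb$ once $k\ge16\mu$.

Under any tight algorithm, $\mathrm{Var}(q_i\mid\text{pool})\le e_i-\lfloor e_i\rfloor\le e_i-b$ for $i\in J$. If the counts are pairwise nonpositively correlated, then $\mathrm{Var}(Q\mid\text{pool})\le R$, and Chebyshev's inequality gives $\Pr(Q\le Nb\mid\text{pool})\le1/R\le16\mu/k$.

In both cases $\Pr(\max_iq_i\le b)\to0$ along the chosen values $m=m_k$.

### A.5. Proof of Theorem 4

(a) We use the truncation behind the law of large numbers of Marcinkiewicz and Zygmund (1937). Put $u=M^{1/c}$ and $T=\sum_i\min(W_i,u)\le S$. Then

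$$0\le\frac{M\mu-\mathrm E(T)}u\le\mathrm E\{W^c\mathbf 1(W>u)\},\qquad\frac{\mathrm{Var}(T)}{u^2}\le\mathrm E\{u^{c-2}\min(W,u)^2\}.$$

Both integrands are at most $W^c$ and, as $c<2$, both tend to zero. By dominated convergence and Chebyshev's inequality, $(T-M\mu)/u\to0$ in probability. Since $\liminf\Delta/u>0$,

$$\Pr(S<m\xi/b)\le\Pr(T-M\mu<-\mu\Delta)\to0,$$

which is (4).

(b) Fix $0<\epsilon\le1/2$, and let $B$ be the event that $\max_iW_i\le\xi$ and $S\ge(1-\epsilon)M\mu$. By the weak law of large numbers, $\liminf\Pr(B)\ge1-\gamma$.

On $B$, the condition $\Delta\ge0$ gives $e_i\le bW_i/\{(1-\epsilon)\xi\}$, so

$$(e_i-b)^+\le2b\epsilon\,\mathbf 1(W_i>\xi/2).$$

Tightness gives $q_i\le b$ when $e_i\le b$, and $q_i\ge b$ otherwise. Hence

$$\Pr(q_i>b\mid\text{pool})\le\mathrm E\{(q_i-b)^+\mid\text{pool}\}=(e_i-b)^+.$$

Summing over $i$ and using $\Pr(W>\xi)\le\alpha/M$,

$$\Pr(B\cap\{\max_iq_i>b\})\le2b\epsilon M\Pr(W>\xi/2)\le2b\epsilon C\alpha.$$

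Letting $m\to\infty$ and then $\epsilon\to0$ proves (1).

## References

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* **28**, 1099-1135.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edition. Wiley, New York.

Gerber, M., Chopin, N. and Whiteley, N. (2019). Negative association, ordering and convergence of resampling methods. *Ann. Statist.* **47**, 2236-2260.

Li, K.-H. (2004). The sampling/importance resampling algorithm. In *Applied Bayesian Modeling and Causal Inference from Incomplete-Data Perspectives* (Edited by A. Gelman and X.-L. Meng), 265-276. Wiley, London.

Li, K.-H. (2007). Pool size selection for the sampling/importance resampling algorithm. *Statist. Sinica* **17**, 895-907.

Madow, W. G. (1949). On the theory of systematic sampling, II. *Ann. Math. Statist.* **20**, 333-354.

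Marcinkiewicz, J. and Zygmund, A. (1937). Sur les fonctions indépendantes. *Fund. Math.* **29**, 60-90.

McAllister, M. K. and Ianelli, J. N. (1997). Bayesian stock assessment using catch-age data and the sampling-importance resampling algorithm. *Canad. J. Fisheries and Aquatic Sci.* **54**, 284-300.

Rubin, D. B. (1987). A noniterative sampling/importance resampling alternative to the data augmentation algorithm for creating a few imputations when fractions of missing information are modest: the SIR algorithm. *J. Amer. Statist. Assoc.* **82**, 543-546.

Rubin, D. B. (1988). Using the SIR algorithm to simulate posterior distributions. In *Bayesian Statistics* **3** (Edited by J. M. Bernardo, M. H. DeGroot, D. V. Lindley and A. F. M. Smith), 395-402. Oxford University Press, Oxford.
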